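# Short Proofs for Single Item Lot Sizing Models with Bounded Inventory and Backlogging or Outsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits single item lot sizing over $T$ periods with time-varying inventory bounds, unlimited production capacity and linear production costs with fixed charges. The main result of Chu and Chu (2007) concerns the model in which backlogging is forbidden, each period may outsource up to its demand, and holding and outsourcing costs are linear. They solve it in $O(T^2\log T)$ time. We give a short, self-contained proof, made of one exchange argument and one shortest path computation. It lowers the bound to $O(T^2)$ and permits arbitrary outsourcing limits. For concave piecewise linear production costs with $N$ segments in all, the bound is $O(NT)$. The same argument recovers their $O(NT)$ bound for concave holding and backlogging costs, when outsourcing is either absent or unlimited with concave piecewise linear cost. We also reprove their $O(T)$ bound for the model without outsourcing, with fixed charge production costs, linear holding and backlogging costs and no speculative motives.

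**Keywords**

Lot sizing, inventory bounds, outsourcing, lost sales, backlogging, dynamic programming, complexity

## 1 Introduction

A firm with limited storage must meet known demands over $T$ periods at least cost. It may produce any quantity, but pays a setup cost whenever it does. Chu and Chu (2007) met this problem in crude oil procurement and studied two families of models.

- *Backlogging models.* Demand may be served late, at a price.
- *Outsourcing models.* Demand may be served by an outside supplier, even while stock is on hand. When a period can outsource no more than its demand, this is also a model of lost sales.

Without inventory bounds, backlogging or outsourcing, the problem goes back to Wagner and Whitin (1958). Love (1973) solved the bounded inventory model with backlogging and concave costs in $O(T^3)$ time. For fixed charge production costs, Chu and Chu obtained $O(T^2)$, and $O(T)$ when the other costs are linear and nonspeculative. Atamtürk and Küçükyavuz (2008) gave an $O(T^2)$ algorithm for inventory bounds and fixed costs. Hwang and van den Heuvel (2012) reached $O(T^2)$ for general concave costs, and also treated the nonspeculative case in linear time.

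Outsourcing limited by demand is harder, because the cheapest way to obtain a given quantity in a period no longer has concave cost. Aksen et al. (2003) solved the model without inventory bounds in $O(T^2)$ time. With inventory bounds and linear holding and outsourcing costs, Chu and Chu obtained $O(T^2\log T)$. Later work varied the assumptions. Hwang et al. (2013) gave a polynomial algorithm for more general costs, and faster ones for nonincreasing lost sales costs. Chu et al. (2013) combined outsourcing with backlogging in $O(T^4\log T)$ time. Zhong et al. (2016) obtained $O(T^2)$ without backlogging when outsourcing is allowed only at a stockout. We know of no earlier $O(T^2)$ bound for the model of Chu and Chu.

Their proof cuts a plan into subplans with one production period each. The outsourcing levels of a subplan then solve a linear program. They relax this program, split it in two, solve one half incrementally with a priority queue, and finally restore the relaxed constraint.

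We cut the plan at *every* period where the inventory is zero or at a bound, and treat production and outsourcing alike as sources of supply. The most expensive source used in a piece then determines all its quantities. No linear program remains to be solved, and no constraint is relaxed. Table 1 lists the results. The main one is Theorem 3, whose proof consists of Sections 2, 3 and 5.2.

**Table 1.** Complexity results with bounded inventory. Production costs are concave piecewise linear with $N$ segments in all. Fixed charge costs have $N=T$.

| Model | Further assumptions | Chu and Chu | This paper |
|---|---|---|---|
| Backlogging | concave holding and backlogging costs | $O(NT)$ | $O(NT)$ |
| Backlogging | $N=T$; linear holding and backlogging costs; nonspeculative | $O(T)$ | $O(T)$ |
| Unbounded outsourcing | concave inventory costs; concave piecewise linear outsourcing costs, counted in $N$ | $O(NT)$ | $O(NT)$ |
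| Bounded outsourcing | no backlogging; linear holding and outsourcing costs | $O(NT\log T)$, limit equal to demand | $O(NT)$, any limits |

Several ingredients are borrowed. Cutting at inventory points, with at most one fractional quantity between them, is due to Florian and Klein (1971) and Love (1973). The comparison of unit costs in Property 1 is a form of complementary slackness. It appears in Aksen et al. and, for the periods following a production, in Chu and Chu. From Chu and Chu we also take the splitting of a subplan's cost into a left and a right term. Window minima are a standard device in lot sizing (Shaw and Wagelmans 1998), and scans over sorted cumulative quantities were recently used by Mehiri et al. (2026) and Papadopoulos (2026). What we add is to let every source, outsourcing included, define its own net demands, and to observe that the resulting candidates need no sorting.

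Section 2 formulates the models, and Section 3 gives their common structure and algorithm. Sections 4 and 5 apply these to backlogging and outsourcing. Section 6 concludes.

## 2 Mathematical Formulation

The data and variables of period $t$ are:

- $d_t\ge0$: the demand;
- $\ell_t\le 0\le u_t$: the inventory bounds, with $\ell_0=u_0=\ell_T=u_T=0$;
- $\bar L_t\ge 0$ and $\lambda_t$: the outsourcing limit and unit outsourcing cost;
- $p_t(\cdot)$ and $H_t(\cdot)$: the production cost and the holding/backlogging cost;
- $x_t$, $L_t$, $I_t$: the production, outsourcing and closing inventory levels.

With $I_0=0$, the problem is to minimize

$$\sum_{t=1}^T\big[p_t(x_t)+H_t(I_t)+\lambda_tL_t\big]$$

subject to, for $t=1,\dots,T$,

$$I_t=I_{t-1}+x_t+L_t-d_t,\qquad \ell_t\le I_t\le u_t,\qquad x_t\ge0,\qquad 0\le L_t\le \bar L_t .$$

No variable can exceed the total demand in absolute value, so all bounds may be taken finite. Production costs have the form

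$$p_t(0)=0,\qquad p_t(x)=\min_{1\le q\le n_t}(K_{t,q}+\pi_{t,q}x)\quad(x>0),\qquad K_{t,q}\ge0, \tag{1}$$

and $N=\sum_t n_t\ge T$. Running times count arithmetic operations and comparisons. We study two models.

- **Backlogging model.** Here $\bar L_t=0$. Each $H_t$ vanishes at $0$, is concave on $(-\infty,0]$ and on $[0,\infty)$, and can be evaluated in constant time. Nonnegative fixed charges on inventory and backlog are thus allowed.
- **Outsourcing model.** Here $\ell_t=0$ and $H_t(I)=h_tI$. Chu and Chu take $\bar L_t=d_t$.

We describe supply by *sources*. A source $e$ has a period $t_e$, a capacity $c_e$, a unit cost $\pi_e$ and a setup cost $K_e$. It supplies a quantity $z_e\in[0,c_e]$, and is *used* if $z_e>0$. Only used sources pay their setup cost.

Each segment in (1) gives a *production source* of infinite capacity. Each period also has one *outsourcing source*, with capacity $\bar L_t$ (possibly zero), unit cost $\lambda_t$ and no setup cost. A *plan* is a vector $(z_e)$. Allowing several production sources in one period does not change the optimum, since their output can be moved to the used one of least unit cost.

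In the outsourcing model, add $h_{t_e}+\dots+h_T$ to each $\pi_e$ and drop the holding costs. Since $I_t=\sum_{t_e\le t}z_e-\sum_{m\le t}d_m$, this changes the objective by a constant. **From now on, $H_t\equiv0$ in the outsourcing model.**

In both models, producing $d_t$ in each period is feasible, the feasible set is compact, and the cost is lower semicontinuous. The optimal plans therefore form a nonempty compact set.

## 3 Pivots and general properties

Order the sources by increasing unit cost, breaking ties by index, and write $e\prec f$ if $e$ comes before $f$. The algorithm will only compare pairs of sources and need not sort them.

**Definition 1.** Period $t$ is an *inventory point* of a plan if $I_t\in\{\ell_t,0,u_t\}$. For inventory points $i<k$, the periods $i+1,\dots,k$ and their sources form a *subplan*. It is *elementary* if no inventory point lies strictly between $i$ and $k$.

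Periods $0$ and $T$ are inventory points, so every feasible plan splits into elementary subplans.

**Definition 2.** A source $f$ of a subplan is a *pivot* if every other source $e$ of the subplan satisfies

$$z_e=\begin{cases}c_e&\text{if $e$ is an outsourcing source and } e\prec f,\\ 0&\text{otherwise.}\end{cases}$$

**Property 1.** *In both models, there is an optimal plan in which every elementary subplan has a pivot $f$ with $z_f>0$ or $K_f=0$.*

**Proof.** Among the optimal plans, choose one that minimizes $\sum_e \operatorname{rank}(e)\,z_e$, where rank refers to $\prec$. Consider an elementary subplan between $i$ and $k$. If it uses no source, its $\prec$-first outsourcing source is a pivot with no setup cost.

Otherwise, let $f$ be its $\prec$-last used source, and suppose that $f$ is not a pivot. Then the subplan has a source $e\prec f$ that is either a used production source or an outsourcing source with $z_e<c_e$. Move a small quantity $\varepsilon>0$ from $f$ to $e$. No new setup cost arises. Only inventories $I_t$ with $i<t<k$ change, and none of them is zero or at a bound, so the plan stays feasible.

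In the outsourcing model, the cost changes by $(\pi_e-\pi_f)\varepsilon\le0$. In the backlogging model, $e$ and $f$ are both used production sources, so small negative $\varepsilon$ is feasible too. Near $0$ the cost is then concave in $\varepsilon$ with a minimum at $0$, and hence constant.

In either model, the new plan is optimal and has a smaller rank sum, a contradiction. ∎

We now describe all subplans with a given pivot. A *state* is a pair $(t,s)$ with $0\le t\le T$ and $s\in\{\ell_t,0,u_t\}$. It stands for the condition $I_t=s$.

Fix a source $f$, and let $j=t_f$. Define the cumulative net demand and the cumulative outsourcing cost by

$$D_t=\sum_{m\le t}d_m-\sum_e c_e,\qquad C_t=\sum_e\pi_ec_e,$$

where $e$ runs over the outsourcing sources with $e\prec f$ and $t_e\le t$. Put

$$J_t=[D_t+\ell_t,\;D_t+u_t],\qquad \sigma(t,s)=D_t+s .$$

These quantities depend on $f$, and take $O(T)$ time to compute.

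Consider a subplan with pivot $f$ from state $a=(i,s)$ to state $b=(k,s')$, where $i<j\le k$. By the balance equations,

$$z_f=\sigma(b)-\sigma(a),\qquad I_t=\begin{cases}\sigma(a)-D_t,& i\le t<j,\\ \sigma(b)-D_t,& j\le t\le k.\end{cases} \tag{2}$$

Define

$$\mathcal A_f=\{(i,s): i<j,\ \sigma(i,s)\in J_i\cap\dots\cap J_{j-1}\},$$

$$\mathcal B_f=\{(k,s'): k\ge j,\ \sigma(k,s')\in J_j\cap\dots\cap J_k\}.$$

Both sets of states are found in $O(T)$ time, by moving away from $j$ and updating the intersection. By (2), the triple $(a,f,b)$ gives a feasible subplan exactly when

$$a\in\mathcal A_f,\qquad b\in\mathcal B_f,\qquad \sigma(b)-c_f\le\sigma(a)\le\sigma(b). \tag{3}$$

With $K_f$ charged, its cost is $A_f(a)+B_f(b)$, where

$$\begin{aligned}A_f(a)&=-\pi_f\sigma(a)-C_i+\sum_{i<t<j}H_t(\sigma(a)-D_t),\\ B_f(b)&=K_f+\pi_f\sigma(b)+C_k+\sum_{j\le t\le k}H_t(\sigma(b)-D_t).\end{aligned} \tag{4}$$

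For each triple satisfying (3), draw an arc from $a$ to $b$ of length $A_f(a)+B_f(b)$. Any path from $(0,0)$ to $(T,0)$ gives a feasible plan whose cost is at most the length of the path. The plan of Property 1 gives a path whose length equals the optimal cost. Hence a shortest path gives an optimal plan. The following algorithm finds one without listing the arcs.

1. Set $E(0,0):=0$, and $E:=+\infty$ at all other states.
2. For $j=1,\dots,T$, for each source $f$ of period $j$, and for each $b\in\mathcal B_f$, replace $E(b)$ by the following value if it is smaller:

$$B_f(b)+\min\big\{E(a)+A_f(a):\ a\in\mathcal A_f,\ \sigma(b)-c_f\le\sigma(a)\le\sigma(b)\big\}. \tag{5}$$

3. Trace the minimizing pairs $(a,f)$ back from $(T,0)$, and read off the plan from Definition 2 and (2).

An empty minimum is $+\infty$.

**Property 2.** *The algorithm returns an optimal plan. Given the values (4), and the sets $\mathcal A_f$ and $\mathcal B_f$ in order of $\sigma$, Step 2 takes $O(T)$ time for each source $f$.*

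**Proof.** Every arc entering a state $a\in\mathcal A_f$ has its pivot in a period before $t_f$. By induction on $t_f$, the value $E(a)$ is therefore the distance from $(0,0)$ to $a$ by the time $f$ is treated. So Step 2 computes all distances.

Take the states $b$ in order of $\sigma$. Both ends of the window in (5) then move to the right. Keep a queue of states $a$ with increasing values $E(a)+A_f(a)$. When the right end reaches a new state, delete from the back all states whose value is no smaller, and append the new state. The deleted states are not needed, since they leave the window no later than the new one. Then delete from the front the states passed by the left end. The front of the queue gives the minimum in (5). Each state is appended and deleted at most once. ∎

## 4 An inventory/backlogging model

The bounds in this section are those of Chu and Chu. We include them to show that their other results also follow from Section 3.

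### 4.1 Concave holding and backlogging costs

**Theorem 1.** *The backlogging model, with production costs (1) and concave holding and backlogging costs, can be solved in $O(NT)$ time. For linear production costs with fixed charges, this is $O(T^2)$.*

**Proof.** All outsourcing capacities are zero, so $C_t=0$, and neither $D_t$ nor $\sigma$ depends on $f$. Sort the $O(T)$ states by $\sigma$ once. For each state, tabulate the sums in (4) for all $j$ as running sums. This takes $O(T^2)$ time in all. By Property 2, each of the $N+T$ sources then takes $O(T)$ time. ∎

### 4.2 Linear time for nonspeculative costs

**Theorem 2.** *In the backlogging model, suppose that $p_t(x)=K_t+\pi_tx$ for $x>0$, and that $H_t(I)=h_t\max(I,0)+g_t\max(-I,0)$ with $h_t,g_t\ge0$. Suppose also that there are no speculative motives:*

$$\pi_{t+1}\le\pi_t+h_t,\qquad \pi_t\le\pi_{t+1}+g_t\qquad(1\le t<T). \tag{6}$$

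*Then the problem can be solved in $O(T)$ time.*

Here $D_t$ is the cumulative demand. We assume $D_T>0$, as the problem is otherwise trivial. The cumulative production $D_t+I_t$ is nondecreasing, so its lower and upper bounds may be replaced by

$$V_t=\max_{0\le m\le t}(D_m+\ell_m),\qquad U_t=\min_{t\le m\le T}(D_m+u_m).$$

These are the *actuated bounds* of Chu and Chu. Both sequences are nondecreasing, and $0\le V_t\le D_t\le U_t\le D_T$. The set $\Lambda$ of all values $V_t,D_t,U_t$ can thus be sorted in $O(T)$ time by merging.

Describe a plan by its production periods $j_1<\dots<j_r$ and its successive cumulative productions $0=y_0<y_1<\dots<y_r=D_T$. We use two properties, proved in Appendices A and B. The second is a version of the lower envelope technique of Federgruen and Tzur (1991) and Wagelmans et al. (1992).

**Property 3.** *Under the assumptions of Theorem 2, some optimal plan has $y_m\in\Lambda$ and $D_{j_m}\le y_m\le D_{j_{m+1}}$ for $1\le m<r$.*

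**Property 4.** *Let $\xi_1\le\dots\le\xi_n$ be given. Lines arrive one at a time, with nonincreasing slopes and nondecreasing expiry indices in $\{1,\dots,n+1\}$. Queries $1,\dots,n$ are made in order, interleaved with the arrivals. Query $m$ asks for the least value at $\xi_m$ of a line that has arrived and whose expiry index exceeds $m$. All queries can be answered online, in time linear in the number of lines and queries.*

**Proof of Theorem 2.** Put $D_{T+1}=D_T$. A *mark* is a pair $(y,\tau)$ with $y\in\Lambda$, $0\le\tau\le T$ and $D_\tau\le y\le D_{\tau+1}$. There are at most $|\Lambda|+2(T+1)$ marks. List them by $\tau$ and then by $y$, in $O(T)$ time. Along this list, $y$ is nondecreasing. For each mark, prefix sums give in constant time

$$W(y)=\sum_{t=1}^TH_t(y-D_t)=\sum_{t\le\tau}h_t(y-D_t)+\sum_{t>\tau}g_t(D_t-y).$$

Suppose that cumulative production equals $y$ in periods $j,\dots,j'-1$, where $0\le j\le\tau<j'\le T+1$. The inventory bounds hold in these periods exactly when $V_{j'-1}\le y\le U_j$. Their holding and backlogging cost is

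$$W(y)-\sum_{t<j}h_t(y-D_t)-\sum_{t\ge j'}g_t(D_t-y). \tag{7}$$

Let $\alpha_j=\pi_j-\sum_{t\ge j}g_t$ and $\beta_j=\pi_j-\sum_{t<j}h_t$. Set $G(0,0)=W(0)$. For $1\le j\le T$ and for all other marks, define

$$\begin{aligned}F(j)&=K_j-\sum_{t\ge j}g_tD_t+\min\big\{G(y,\tau)-y\alpha_j:\ \tau<j,\ y\ge V_{j-1}\big\},\\ G(y,\tau)&=W(y)+\min\Big\{F(j)+\sum_{t<j}h_tD_t+\beta_jy:\ 1\le j\le\tau,\ y\le U_j\Big\}.\end{aligned}$$

Unfolding $G(D_T,T)$ gives a minimum over chains

$$(y_0,\tau_0)=(0,0),\ j_1,\ (y_1,\tau_1),\ \dots,\ j_r,\ (y_r,\tau_r)=(D_T,T)$$

with $\tau_{m-1}<j_m\le\tau_m$ that respect the inventory bounds. In such a chain $y_{m-1}\le D_{j_m}\le y_m$, so the chain describes a feasible plan. By (7), its value is the cost of that plan with a setup charged in every $j_m$. Conversely, the plan of Property 3 gives a chain, since each $y_m$ with $1\le m<r$ has a mark with $j_m\le\tau_m<j_{m+1}$. So $G(D_T,T)$ is the optimal cost, and a minimizing chain gives an optimal plan.

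Evaluate the marks with $\tau=0$, then $F(1)$, then the marks with $\tau=1$, and so on. By (6), $\alpha_j$ is nondecreasing and $\beta_j$ is nonincreasing. Ignoring infinite terms, both minima are instances of Property 4.

- For $F$, each mark gives a line of slope $-y$. The queries are at the points $\alpha_j$, and the line expires at the first $j$ with $V_{j-1}>y$.
- For $G$, each period gives a line of slope $\beta_j$. The queries are at the values $y$ of the marks, and the line expires at the first mark with $y>U_j$.

In both cases the expiry indices are nondecreasing and are found by merging. The total time is $O(T)$. ∎

## 5 An outsourcing model

### 5.1 Unbounded outsourcing levels

Suppose that outsourcing is unlimited and has a concave cost $\lambda_t(\cdot)$ with $\lambda_t(0)=0$. As Chu and Chu note, a quantity $z$ is then best obtained entirely by production or entirely by outsourcing, because $p_t(z-y)+\lambda_t(y)$ is concave in $y\in[0,z]$. The problem becomes a backlogging model with production costs $\min(p_t,\lambda_t)$.

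**Corollary 1.** *Let outsourcing be unlimited and let $H_t$ be as in the backlogging model. If $p_t$ and $\lambda_t(\cdot)$ have the form (1), with $N$ segments in all, the problem can be solved in $O(NT)$ time. If they are arbitrary concave functions on $[0,\infty)$ that vanish at $0$ and can be evaluated in constant time, it can be solved in $O(T^3)$ time.*

**Proof.** In the first case $\min(p_t,\lambda_t)$ has the form (1), and Theorem 1 applies. In the second, give each period one production source with cost $\min(p_t,\lambda_t)$, and order the sources arbitrarily. The backlogging case of Property 1 used only concavity, so it still holds. There are $O(T^3)$ arcs, and the tables of Theorem 1 give the cost of each in constant time. ∎

The second bound is Love's, and Hwang and van den Heuvel (2012) have improved it.

### 5.2 Bounded outsourcing levels

We come to the main result.

**Theorem 3.** *Suppose that backlogging is forbidden, holding and outsourcing costs are linear, and production costs have the form (1). For arbitrary inventory bounds $u_t$ and outsourcing limits $\bar L_t$, and in particular for $\bar L_t=d_t$, an optimal plan can be found in $O(NT)$ time. For linear production costs with fixed charges, this is $O(T^2)$.*

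**Proof.** Fix a source $f$. Since $H_t\equiv0$, each value in (4) takes constant time. By Property 2, it remains to put $\mathcal A_f$ and $\mathcal B_f$ in order of $\sigma$ in $O(T)$ time.

Every state is either *empty*, $(t,0)$, or *full*, $(t,u_t)$. Its value of $\sigma$ is the left end of $J_t$ in the first case and the right end in the second. Let $t_f\le k<k'$. By definition, a state of period $k'$ in $\mathcal B_f$ has its value in $J_k$, that is, between $\sigma(k,0)$ and $\sigma(k,u_k)$.

So, as we move away from $t_f$, the empty states of $\mathcal B_f$ appear in nondecreasing order of $\sigma$, and the full states in nonincreasing order. Reversing one list and merging the two sorts $\mathcal B_f$. The same argument, moving backwards from $t_f-1$, sorts $\mathcal A_f$.

Each of the $N+T$ sources therefore takes $O(T)$ time. ∎

## 6 Conclusion

In both models, some optimal plan is determined between consecutive inventory points by a single source. This reduces the problem to a shortest path computation that takes linear time per source. For bounded outsourcing without backlogging, with fixed charge production costs and linear holding and outsourcing costs, it proves the theorem of Chu and Chu and removes the logarithmic factor.

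The argument does not cover backlogging and bounded outsourcing together. There, the cost of moving supply between two periods depends on the signs of the inventories between them, so the sources cannot be ordered in advance in the same way.

## A Proof of Property 3

Apply Property 1 and (2) to the instance with actuated bounds. They give an optimal plan with every $y_m\in\Lambda$. Among such plans, choose one with $r$ least. Fix $m$ with $1\le m<r$, and write $j=j_m$ and $j'=j_{m+1}$.

If $y_m>D_{j'}$, lower $y_m$ to $\max(D_{j'},y_{m-1})$. The inventories of periods $j,\dots,j'-1$ decrease and stay nonnegative. Each unit moved changes the cost by $\pi_{j'}-\pi_j-\sum_{j\le t<j'}h_t$, which is at most $0$ by (6).

If $y_m<D_j$, raise $y_m$ to $\min(D_j,y_{m+1})$. The same inventories increase and stay nonpositive. Each unit moved changes the cost by $\pi_j-\pi_{j'}-\sum_{j\le t<j'}g_t\le0$.

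No setup is added, so the new plan is optimal, and its values lie in $\Lambda$. Since $r$ is least, no production period has vanished. The new $y_m$ is therefore $D_{j'}$ or $D_j$. No other value has changed, so we may treat each $m$ in turn. ∎

## B Proof of Property 4

Give an expired line the value $+\infty$, and put $\xi_{n+1}=+\infty$. Give query $m$ the key $(\xi_m,m)$. The keys increase in lexicographic order.

Let line $P$, with expiry index $\nu$, arrive before line $Q$. Let $\xi^*$ be the abscissa from which $Q$ lies weakly below $P$, taking $\xi^*=\pm\infty$ for parallel lines. Since $Q$ expires no earlier than $P$, we have $Q\le P$ at a query exactly when its key is at least

$$\theta(P,Q)=\min\{(\xi_\nu,\nu),\ (\xi^*,0)\}.$$

Keep a list of lines in order of arrival, in which the thresholds $\theta$ of neighbouring lines strictly increase. Before appending a line $R$, delete the last line $Q$ as long as it has a predecessor $P$ with $\theta(P,Q)\ge\theta(Q,R)$. This changes no answer, because at every query either $R\le Q$ or $P<Q$.

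At a query, delete the first line as long as its threshold with the second is at most the current key. The second line is at least as good from then on. After these deletions all thresholds exceed the key, so the first line gives the answer. An empty list gives $+\infty$. Each line is appended once and deleted at most once. ∎
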